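# Sketch twice: two structured sketches give sketch-and-project the Gaussian rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `RidgeSketch` solver of Gazagnadou, Ibrahim and Gower runs sketch-and-project with fast sketches such as the Count sketch and the subsampled Hadamard transform. We prove that two independent copies of either sketch, placed side by side, attain the convergence rate of a dense Gaussian sketch of proportional size on every positive definite system. There is no logarithmic factor, coherence assumption or preprocessing. The result holds for every sketch with i.i.d. symmetric isotropic unit rows, and for every randomly signed sketch whose columns are i.i.d. vectors of uncorrelated signs. Up to constants, no data-independent sketch has a better worst-case rate for any given spectrum. Two copies are also necessary: with only one, both the Count sketch and the Hadamard sketch can be exponentially slower. The proof does not use subspace embeddings or injections, which a pair of Count sketches is known not to provide.

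## 1 Introduction

Given data $X\in\mathbb R^{n\times d}$, responses $y\in\mathbb R^n$ and $\lambda>0$, ridge regression asks for

$$
\min_{w\in\mathbb R^d}\ \tfrac12\|Xw-y\|^2+\tfrac\lambda2\|w\|^2. \tag{1}
$$

This amounts to a positive definite system $Aw=b$ of order $m$. The sketch-and-project method [GR15] solves it by repeatedly drawing a thin random matrix $S$ and enforcing the equations $S^\top Aw=S^\top b$.

The choice of $S$ determines both the cost of a step and the progress it makes. A Gaussian sketch with $O(k)$ columns removes the $k$ largest eigenvalues of $A$ from the convergence rate, but it is expensive to apply. Gazagnadou, Ibrahim and Gower [GIG22] therefore tested Count, SubCount and Hadamard sketches. Their comparison is experimental, and their explicit rates concern sketches with one column.

> **Main objective:** Determine what a fast, data-independent sketch needs in order to match the Gaussian rate on every linear system.

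We show that a second independent copy is enough. Let $S=[S_1\ S_2]$, where each half has $\tau$ columns and belongs to one of the two families defined in Section 4. For every $k$ and an absolute constant $C$, the linear convergence rate satisfies

$$
\rho\ \ge\ \Big(1-\frac{Ck}{\tau}\Big)\,\frac{\lambda_{\min}(A)}{\lambda_{\min}(A)+\frac C\tau\sum_{i>k}\lambda_i(A)}.
$$

Section 2 places this result in the literature. Sections 3 and 4 introduce the method and the sketches. Section 5 derives the rate and its optimality from a moment estimate, which is proved in Section 6. Section 7 treats ridge regression and shows that one sketch does not suffice.

## 2 Background and contributions

**Rates for sketch-and-project.** Dereziński and Rebrova [DR24] proved a rate of the above form for Gaussian sketches. They extended it to sub-Gaussian and leverage score sparsified sketches whose size is below the stable rank, and observed that far sparser sketches behave similarly. Later work [DY24, DLNR24, DNRY25] preprocesses the system with a randomized Hadamard transform and pays logarithmic factors in the size or sparsity of the sketch.

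*Contributions.* We bound the whole expected projection from below without these restrictions (Theorem 5.3). We then compare it with the Gaussian expected projection in the Loewner order, for each individual matrix $A$ (Theorem 5.5). Apart from independence, sign symmetry and normalization, we assume only a covariance identity.

**Count sketch.** One Count sketch [CW17] needs order $k^2$ columns to embed a $k$-dimensional subspace [NN13a]. Stacking $\zeta$ of them gives the SparseStack construction of Kane and Nelson [KN14]. With $O(k)$ columns, $\zeta=O(\log k)$ gives a subspace embedding [Hei26]. The weaker subspace injection property of [CEMT25] holds with $\zeta=O(\sqrt{\log k})$ [BBG+26].

Practitioners use constant $\zeta$ [EKN26]. However, Huang, Rudelson and Tikhomirov [HRT26] proved that no constant $\zeta$ gives an injection of linear size, so this property cannot explain the practice. Two nonzeros per row were known to preserve *rank* when their values are random elements of a large field [CKL13], but that gives no quantitative bound.

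*Contributions.* We prove that $\zeta=2$ gives the Gaussian rate and that $\zeta=1$ does not. The same sketch gives relative-error low-rank approximation with $O(k/\epsilon)$ columns (Corollary 5.4).

**Hadamard sketch.** A coupon collector obstruction forces the subsampled randomized Hadamard transform to use order $k\log k$ columns [Tro11]. Yang [Yan26] removes the logarithm by composing randomized transforms in series.

*Contributions.* We show that the obstruction also slows sketch-and-project, although the method draws a fresh sketch at every step (Proposition 7.2). Two transforms in parallel remove it. Our proof uses only that the Hadamard matrix has orthogonal rows and entries $\pm1$.

**Techniques.** Interpolating the leading eigenvectors by vectors in the range of the sketch is a standard device [HMT11]. Our moment calculation draws on the counting of non-backtracking walks [Bor20, BBK20] and on bounds for matrix sums indexed by graphs [MS12, NN13b]. For coordinate subspaces, the benefit of a second hash function is familiar from cuckoo hashing [PR04].

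*Contributions.* We construct the interpolant by letting each sketch correct the error left by the other. This alternation turns the moment expansion into a sum over non-backtracking walks for an arbitrary subspace.

Our constants are large and have not been optimized. The results concern the iteration count of a simple method and do not improve the best running times for dense systems, for which see [DS25].

### 2.1 Linear system formulation

The primal and dual optimality conditions of (1) both have the form

$$
Aw=b,\qquad A=B+\lambda I\in\mathbb R^{m\times m},
$$

with $B=X^\top X$ or $B=XX^\top$. We denote the solution by $w^*$. For any $A\succeq0$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with $\lambda_i=0$ for $i>m$, and put

$$
T_k:=\sum_{i>k}\lambda_i .
$$

## 3 The Sketch-and-Project method

Each iteration draws an independent copy of $S$ and sets

$$
w^{i+1}=w^i-S(S^\top AS)^\dagger S^\top(Aw^i-b).
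$$

Let $\Pi_S$ be the orthogonal projector onto $\operatorname{Range}(A^{1/2}S)$. A step multiplies $A^{1/2}(w^i-w^*)$ by $I-\Pi_S$. Hence, as in [GR15],

$$
\mathbb E\|w^i-w^*\|_A^2\le(1-\rho)^i\|w^0-w^*\|_A^2,
\qquad \rho=\rho(A,S):=\lambda_{\min}(\mathbb E\,\Pi_S).
$$

For the worst starting point, Jensen's inequality gives the reverse bound with $(1-\rho)^{2i}$. Thus upper bounds on $\rho$ also imply slow convergence.

We will use the variational formula

$$
\|\Pi_Sx\|^2=\max_{y\in\operatorname{Range}(S)}\ 2\langle A^{1/2}x,y\rangle-y^\top Ay. \tag{2}
$$

In particular, only the range of $S$ matters, and enlarging the range can only increase $\Pi_S$.

## 4 Sketching methods and matrices

### 4.1 Sketches with independent rows

**Definition 4.1.** A random $m\times\tau$ matrix is of **row type** if its rows are i.i.d. copies of a unit vector $s\in\mathbb R^\tau$, where $s$ and $-s$ have the same law and $\mathbb E\,ss^\top=I/\tau$.

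The Count sketch is the case in which $s$ is a uniformly random signed coordinate vector. Sparse sign sketches, dense sign sketches and randomly signed vectors from any unit-norm tight frame are also of row type. We do not treat the variant with buckets of equal size that is implemented in [GIG22].

### 4.2 Subsampled transforms

**Definition 4.2.** A random $m\times\tau$ matrix is of **column type** if it equals $\tau^{-1/2}D[x_1\cdots x_\tau]$. Here the $x_l\in\{-1,1\}^m$ are i.i.d. with $\mathbb E\,x_lx_l^\top=I$, and $D$ is an independent diagonal matrix of i.i.d. uniform signs.

Taking $x_l$ to be the first $m$ entries of a random column of a Hadamard matrix gives the zero-padded Hadamard sketch, sampled with replacement. Such a sample can be completed to a uniform set of $\tau$ distinct columns, which enlarges the range. Our convergence guarantees therefore also hold for the Hadamard sketch of [GIG22], which samples without replacement.

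### 4.3 Double sketches

**Definition 4.3.** A **double sketch** is a matrix $S=[S_1\ S_2]\in\mathbb R^{m\times2\tau}$ whose halves are independent and are either both of row type or both of column type.

In both families the rows have unit norm. Consequently the matrices

$$
N_1:=I-S_1S_1^\top,\qquad N_2:=I-S_2S_2^\top
$$

have zero diagonal. We extend the notation periodically by setting $N_{j+2}:=N_j$.

## 5 Convergence theory

### 5.1 Alternating between the two sketches

The vector $S_1S_1^\top z$ approximates $z$ with error $N_1z$. We correct the part of this error that lies in the leading eigenspace using $S_2$, then correct the new error using $S_1$, and so on. The following estimate shows that the errors decay geometrically even though the same two matrices are reused.

**Proposition 5.1.** There are absolute constants $\theta\in(0,1/4]$ and $C_0\ge1$ with the following property. Let $S$ be a double sketch, let $\kappa\ge2$, and suppose that $\delta:=\kappa/\tau\le\theta^2$. Let $0\preceq P,Q\preceq I$ be deterministic matrices of trace at most $\kappa$. Put

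$$
Y_j:=N_jPN_{j-1}P\cdots PN_1,\qquad t:=\Big\lceil\frac{\log\kappa}{\log(1/\theta)}\Big\rceil .
$$

Then $\mathbb E[Y_j^\top QY_j]\preceq C_0\,\delta\,\theta^jI$ for $1\le j\le t$.

The proof is in Section 6. We first use the proposition to remove the error in the leading eigenspace exactly.

**Lemma 5.2.** Let $S$ be a double sketch, $A\succeq0$, $z\in\mathbb R^m$, and let $k\ge1$ be an integer with $\tau\ge3k/\theta^2$. There are an event $\Omega$ of probability at least $1-15C_0k/\tau$ and a random matrix $Z$ such that, on $\Omega$,

$$
\operatorname{Range}(I-Z)\subseteq\operatorname{Range}(S),\qquad z^\top Z=0.
$$

Moreover,

$$
\mathbb E[\mathbf 1_\Omega Z^\top AZ]\preceq27C_0\frac{T_k}{\tau}I.
$$

*Proof.* Let $P$ project onto the span of $z$ and the $\min(2k,m)$ leading eigenvectors of $A$. The matrix $(I-P)A(I-P)$ has trace at most $T_k$ and norm at most $\lambda_{2k+1}\le T_k/k$. We can therefore write

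$$
(I-P)A(I-P)=\frac{T_k}{k}Q,\qquad 0\preceq Q\preceq I,\quad \operatorname{tr}Q\le k,\quad QP=0.
$$

Use the notation of Proposition 5.1 with $\kappa=3k$, and define

$$
R:=(I-P)\sum_{j=1}^tY_j,\qquad W:=PY_t.
$$

The columns of $I-Y_1$ and of $PY_j-Y_{j+1}=(I-N_{j+1})PY_j$ lie in $\operatorname{Range}(S)$. Adding these matrices for $1\le j<t$ gives

$$
\operatorname{Range}(I-R-W)\subseteq\operatorname{Range}(S). \tag{3}
$$

Apply Proposition 5.1 together with Minkowski's inequality and $\sum_{j\ge1}\theta^{j/2}\le1$. Apply it again with $P$ in place of $Q$, using $\theta^t\le1/\kappa$. This yields

$$
\mathbb E[R^\top QR]\preceq C_0\delta I,\qquad \mathbb E[W^\top W]\preceq\frac{C_0\delta}{\kappa}I. \tag{4}
$$

Let $\Omega$ be the event that $\|WP\|_F\le1/2$ and $\|Q^{1/2}RP\|_F^2\le\kappa$. By (4) and Markov's inequality, $\mathbb P(\Omega^c)\le5C_0\delta$.

Since $W=PW$, the Neumann series of $W$ converges on $\Omega$, and

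$$
(I-W)^{-1}=I+P(I-WP)^{-1}W.
$$

Set $Z:=R(I-W)^{-1}$ on $\Omega$ and $Z:=0$ elsewhere. On $\Omega$ we have $I-Z=(I-R-W)(I-W)^{-1}$, so (3) gives the range inclusion. Also $PZ=0$, which implies $z^\top Z=0$ and $Z^\top AZ=(T_k/k)Z^\top QZ$.

Finally, for every fixed $x$,

$$
\mathbf 1_\Omega\|Q^{1/2}Zx\|\le\|Q^{1/2}Rx\|+2\sqrt\kappa\,\|Wx\|.
$$

By (4), the right-hand side has second moment at most $9C_0\delta\|x\|^2$. Substituting $\delta=3k/\tau$ completes the proof. ∎

### 5.2 Convergence theorem

From now on, $C:=\max\{54C_0,\,3/\theta^2\}$.

**Theorem 5.3.** Let $S$ be a double sketch. For every $A\succeq0$, every integer $k\ge1$ and every $\gamma>0$ with $\gamma\ge CT_k/\tau$,

$$
\mathbb E\,\Pi_S\ \succeq\ \Big(1-\frac{Ck}\tau\Big)A(A+\gamma I)^{-1}.
$$

In particular, if $A\succ0$, then

$$
\rho(A,S)\ \ge\ \Big(1-\frac{Ck}\tau\Big)\frac{\lambda_m}{\lambda_m+CT_k/\tau}. \tag{5}
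$$

*Proof.* We may assume $\tau>Ck$. Fix $x$ and apply Lemma 5.2 with $z=(A+\gamma I)^{-1}A^{1/2}x$. On $\Omega$, put $e=Zz$ and take $y=z-e$ in (2). Since $z^\top e=0$, the terms linear in $e$ cancel:

$$
\|\Pi_Sx\|^2\ge2z^\top(A+\gamma I)(z-e)-(z-e)^\top A(z-e)
=z^\top(A+2\gamma I)z-e^\top Ae.
$$

Taking expectations gives

$$
\mathbb E\|\Pi_Sx\|^2\ge\mathbb P(\Omega)\,z^\top(A+\gamma I)z+\Big(\mathbb P(\Omega)\gamma-27C_0\frac{T_k}\tau\Big)\|z\|^2.
$$

The last term is nonnegative because $\mathbb P(\Omega)\ge1/2$. The first claim follows from $z^\top(A+\gamma I)z=x^\top A(A+\gamma I)^{-1}x$. Letting $\gamma$ decrease to $CT_k/\tau$ gives (5). ∎

Singular $A$ is allowed, so the theorem also covers Kaczmarz-type steps for a consistent rectangular system $Mw=b$. Take $A=MM^\top$ and use the polar decomposition of $M^\top$.

The lemma also gives a guarantee for a single use of the sketch.

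**Corollary 5.4.** Let $M\in\mathbb R^{n\times m}$, $1\le k\le m$ and $0<\epsilon\le1$. With probability at least $1-Ck/(\epsilon\tau)$, there is a matrix $\widehat M$ of rank at most $k$, with columns in $\operatorname{Range}(MS)$, such that

$$
\|M-\widehat M\|_F^2\le(1+\epsilon)\min_{\operatorname{rank}M'\le k}\|M-M'\|_F^2.
$$

*Proof.* Assume $\epsilon\tau>Ck$ and apply Lemma 5.2 with $A=M^\top M$ and $z=0$. Let $U$ contain the $k$ leading eigenvectors of $A$, and set $\widehat M=M(I-Z)UU^\top$. The squared error is $T_k+\|MZU\|_F^2$, while $\mathbb E[\mathbf 1_\Omega\|MZU\|_F^2]\le27C_0kT_k/\tau$. By Markov's inequality, the total failure probability is at most $42C_0k/(\epsilon\tau)$. ∎

### 5.3 Comparison with Gaussian sketches

**Theorem 5.5.** Let $A\succ0$, let $S$ be a double sketch, and let $G$ be an $m\times\ell$ standard Gaussian matrix. Then

$$
\mathbb E\,\Pi_S\succeq\Big(1-\frac{3C\ell}{\tau}\Big)\mathbb E\,\Pi_G.
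$$

Furthermore, for every distribution of $m\times\ell$ sketches $S'$, some matrix $A'$ with the same eigenvalues as $A$ satisfies $\rho(A',S')\le\rho(A,G)$.

*Proof.* Assume $\tau>3C\ell$. Take $k=\ell+2\le3\ell$ and $\gamma=T_{\ell+2}/(3\ell)$ in Theorem 5.3, passing to the limit if $\gamma=0$. Lemma A.2 gives $\mathbb E\,\Pi_G\preceq A(A+\gamma I)^{-1}$, which proves the first claim.

For the second, let $O$ be an independent Haar orthogonal matrix. For each fixed $O$ we have $\rho(O^\top AO,S')=\rho(A,OS')$. Concavity of $\lambda_{\min}$ gives

$$
\mathbb E_O\,\rho(O^\top AO,S')\le\lambda_{\min}\big(\mathbb E_{O,S'}\Pi_{OS'}\big).
$$

Given its dimension, $\operatorname{Range}(OS')$ is uniformly distributed. It can therefore be coupled to lie inside $\operatorname{Range}(G)$, so the right-hand side is at most $\rho(A,G)$. ∎

Thus, for every spectrum, a double sketch with $\tau\ge6C\ell$ achieves at least half of the best rate that any data-independent sketch of size $\ell$ can guarantee. Related optimality results for one-shot sketching appear in [EW26].

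## 6 Moments of alternating products

This section proves Proposition 5.1. The symbol $\lesssim$ hides absolute constants that do not depend on $\theta$. The definition of $t$ gives

$$
t\le1+\log\kappa,\qquad \kappa>\theta^{-(t-1)},\qquad \tau\ge\theta^{-t}. \tag{6}
$$

### 6.1 Patterns and walks

Fix a unit vector $z$ and $j\le t$. Expand

$$
z^\top Y_j^\top QY_jz=\operatorname{tr}\big(zz^\top N_1PN_2\cdots PN_j\,Q\,N_jP\cdots N_2PN_1\big)
$$

in matrix entries. The $2j$ factors $N$ have $4j$ index positions, which we call *slots* and arrange on a circle. Each slot has a *label* in $\{1,\dots,m\}$ and a *color*, 1 or 2, according to its sketch.

Neighboring slots are joined alternately by *$N$-links* and *$P$-links*. The latter carry $P$, $Q$ or $zz^\top$. The two links carrying $zz^\top$ and $Q$ are the *turns*. Every other $P$-link joins slots of different colors.

The *pattern* of a labeling partitions the slots into *blocks* of equal color and label. Only patterns with the following two properties contribute to the expectation.

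- No $N$-link joins a block to itself, because $N_1$ and $N_2$ have zero diagonal.
- Every block has even size, because changing the sign of one row of one sketch preserves the joint law.

Fix such a pattern $\pi$, with $V\le2j$ blocks. The $P$-links define a multigraph on the blocks, whose $F$ components we call *faces*. The $N$-links define another, whose $K$ components we call *buckets*. All degrees in both graphs are even.

Now form a bipartite multigraph $\mathcal G$. Its nodes are the faces and buckets, and each block is an edge joining its face to its bucket. Reading the slots in order gives a closed walk that covers $\mathcal G$. Thus $\mathcal G$ is connected and has cycle rank

$$
g:=V-F-K+1\ge0.
$$

Let $o$ and $o'$ be the faces containing the turns. Consecutive slots lie in different blocks except possibly at a turn. The walk therefore consists of two *non-backtracking* halves of length $2j$, from $o$ to $o'$ and back: within each half, no edge is used twice in succession. The graph and the walk together determine $\pi$.

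**Lemma 6.1.** We have $V\le2F+2g-2$, and $\mathcal G$ has maximum degree at most $2g+2$. For given $V$ and $g$, there are at most $(V+1)^{6g+6}$ triples $(\mathcal G,o,o')$ up to isomorphism.

*Proof.* Every bucket has at least two blocks, so $K\le V/2$. This gives the first claim.

All nodes other than $o,o'$ have degree at least two, and the sum of $\deg-2$ over all nodes is $2g-2$. This gives the second claim.

Deleting $g$ suitable edges leaves a spanning tree with at most $2g+2$ leaves. This tree can be built from one node by attaching $2g+2$ paths, possibly empty. Each path is specified by its starting node and its length. It remains to specify $o$, $o'$ and the $2g$ endpoints of the deleted edges. Each of these $6g+6$ choices has at most $V+1$ possible values. ∎

Given weights $d_v:\{1,\dots,m\}\to[-1,1]$ on the blocks, define

$$
U_\pi:=\sum_{a}\ \prod_{P\text{-links }e=\{v,w\}}(M_e)_{a_va_w}\ \prod_vd_v(a_v).
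$$

Here $M_e$ is the matrix carried by $e$, and the labels $a_v$ must be distinct within each color. The next lemma removes this restriction.

**Lemma 6.2.** There is an expansion $U_\pi=\sum_\Phi\pm U_\Phi$, whose index set and signs depend only on $\pi$. Each $U_\Phi$ is the unrestricted sum for a graph obtained by identifying some blocks of equal color. If that graph has $F-i(\Phi)$ components, then

$$
\sum_\Phi\kappa^{-i(\Phi)/2}\lesssim V^{4g}.
$$

*Proof.* Order the blocks. The indicator that the labels are distinct within each color equals

$$
\prod_v\Big(1-\sum_{w<v,\ w\text{ of the same color}}\mathbf 1[a_w=a_v]\Big),
$$

since the first repeated label produces a zero factor. Expanding the product gives a signed sum over forests $\Phi$ of identifications. At most $V^{2r}/r!$ of these forests have $r$ edges.

After $r$ identifications there are $V-r$ vertices. All but at most two components contain a link that is not a turn, and so have at least two vertices. Hence $V-r\ge2(F-i)-2$. Lemma 6.1 now gives $i\ge(r-2g)_+/2$, and therefore

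$$
\sum_\Phi\kappa^{-i(\Phi)/2}\le\sum_{r\ge0}\frac{V^{2r}}{r!}\kappa^{-(r-2g)_+/4}
\le V^{4g}\big(e+\exp(V^2\kappa^{-1/4})\big).
$$

The last factor is bounded because $V\le2+2\log\kappa$. ∎

Each $U_\Phi$ factors over the components of its graph. Apply Lemma A.1 with counting measure, taking $\varphi_e(a)$ to be column $a$ of $M_e^{1/2}$. Every component contributes at most $\kappa$ in absolute value, and the one containing $zz^\top$ contributes at most $1$. Consequently

$$
|U_\Phi|\le\kappa^{F-1-i(\Phi)},\qquad |U_\pi|\lesssim V^{4g}\kappa^{F-1}. \tag{7}
$$

### 6.2 Sketches of row type

For a labeling with pattern $\pi$, the $N$-links contribute $\mathbb E\prod_{\{v,w\}}\langle s_v,s_w\rangle$, where the $s_v$ are independent rows. This expectation depends only on $\pi$ and factors over the buckets.

Apply Lemma A.1 with $\varphi_e(s)=s$ and with $\mu$ equal to $\tau$ times the law of a row. A bucket with $q$ blocks then contributes at most $\tau^{1-q}$ in absolute value. Together with (7) for $d_v\equiv1$, this bounds the contribution of $\pi$ by a constant times

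$$
V^{4g}\kappa^{F-1}\tau^{K-V}=V^{4g}\,\delta^{F-1}\tau^{-g}.
$$

We sum these bounds according to $g$.

**Case $g=0$.** The graph is a tree, so the first half of the walk is a path and the second half retraces it. There is one such pattern, and it has $F=j+1$. Its contribution is $\lesssim\delta^j$.

**Case $g=1$.** There are at most two non-backtracking walks of a given length between two given nodes. Indeed, the universal cover of $\mathcal G$ is a line with finite trees attached periodically, and at most two lifts of the endpoint lie at a given distance from a fixed lift of the start.

Each triple $(\mathcal G,o,o')$ thus supports at most four patterns. Since $F\ge V/2$ and $\delta\le1/16$, their total contribution is

$$
\lesssim\frac1\tau\sum_{V\ge2}(V+1)^{12}V^4\,4^{2-V}\lesssim\frac1\tau.
$$

**Case $g\ge2$.** Each triple supports at most $(2g+2)^{4t}$ walks. Summing over $V\le2t$, the total contribution is

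$$
\lesssim\sum_{g\ge2}(2t+1)^{10g+7}(2g+2)^{4t}\tau^{-g}
\le\frac1\tau\sum_{g\ge2}\Big(\frac{C_1^t}{\tau}\Big)^{g-1},
\qquad C_1:=3^{27}6^4.
$$

Here we used $2t+1\le3^t$, $10g+7\le27(g-1)$ and $2g+2\le6^{g-1}$. Fix $\theta:=1/(2C_1)$. By (6), the last expression is at most $1/\tau$.

Combining the three cases gives

$$
\mathbb E[z^\top Y_j^\top QY_jz]\lesssim\delta^j+\frac1\tau.
$$

Now $\delta^j\le\delta\theta^{2j-2}$, and (6) gives $1/\tau=\delta/\kappa\le\delta\theta^{j-1}$. This proves Proposition 5.1 for row type.

### 6.3 Sketches of column type

For $a\ne b$, an entry of $N_1$ or $N_2$ has the form

$$
-\tau^{-1}D_{aa}D_{bb}\sum_{l=1}^\tau x_l(a)x_l(b).
$$

The signs from $D$ cancel because the blocks have even size. Expand the sums over $l$, and put $N$-links in the same *group* when they use the same column of the same sketch. A group with one link has expectation zero, so we retain only groupings without singletons.

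Fix a pattern and a grouping with $p$ groups. At most $\tau^p$ choices of columns produce this grouping. Its contribution is therefore at most $\tau^{p-2j}\,\mathbb E|U_\pi|$. In this expression each group $u$ has its own independent vector $x_u$, and $d_v(a)$ is the product, over the slots in $v$, of the corresponding entries $x_u(a)$.

**Step 1: measuring irregularity.** Put $\alpha:=j-p\ge0$ and $\beta:=j+1-F$. A face with only one link must consist of a turn, so $\beta\ge0$ as well.

Call a face *regular* if it has exactly two links and neither is a turn. Such a face consists of two blocks of size two, one of each color. The number of links minus two, summed over all faces, equals $2\beta-2$. Faces with three or more links therefore contain at most $6\beta$ links in total. It follows that at most $6\beta+4$ $P$-links lie in irregular faces. In the same way, at most $6\alpha$ $N$-links lie in groups of size three or more.

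Call a group *regular* if it has two links and its four slots lie in regular faces. A regular group is *closed* if these slots form two blocks, and *open* otherwise. A closed group is an entire bucket, of degree two in $\mathcal G$.

Let $\omega$ be the number of open groups, and set $\Delta:=\alpha+\beta+\omega\le3j$. The number $h$ of $N$-links outside closed groups satisfies

$$
h\le6\alpha+4(6\beta+4)+2\omega\le24\Delta+16.
$$

Since $V\le2j$ and $K\ge j-h/2$, we also have

$$
g\le\beta+h/2\le13\Delta+8. \tag{8}
$$

**Step 2: the gain from open groups.** An open group $u$ shares a block of size two with a different group $u'$. Choose one such block, and let $f(u)$ be its face. If $w$ is the other block of this face, the unrestricted sum for $f(u)$ is

$$
\sum_{a,b}P_{ab}^2\,x_u(a)x_{u'}(a)\,d_w(b)=\langle x_u,c\rangle.
$$

The vector $c$ does not depend on $x_u$, because $w$ has the other color. Moreover, $|c_a|\le(P^2)_{aa}\le P_{aa}\le1$, so $\|c\|^2\le\kappa$. The identity $\mathbb E\,x_ux_u^\top=I$ gives

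$$
\mathbb E_{x_u}|\langle x_u,c\rangle|\le\sqrt\kappa. \tag{9}
$$

Each face $f(u)$ involves at most three groups other than $u$. Join two open groups if the chosen face of either involves the other. Every subgraph of the resulting graph has average degree at most six, so the graph is 7-colorable. It therefore has an independent set $\mathcal I$ with $|\mathcal I|\ge\omega/7$. The faces $f(u)$ for $u\in\mathcal I$ are distinct. Conditionally on the vectors of the groups outside $\mathcal I$, their sums are independent.

Consider a term $\Phi$ of Lemma 6.2, with $i=i(\Phi)$. A regular face is unchanged unless it is merged with another face, and at most $2i$ faces take part in mergers. Use (9) for the unchanged faces $f(u)$ with $u\in\mathcal I$, and Lemma A.1 for all other components. This gives

$$
\mathbb E|U_\Phi|\le\kappa^{F-1-i-(|\mathcal I|-2i)_+/2}\le\kappa^{F-1-i/2-\omega/28}.
$$

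After summing over $\Phi$, the contribution of the pattern and grouping is

$$
\lesssim V^{4g}\,\tau^{-j-\alpha}\kappa^{j-\beta-\omega/28}\le V^{4g}\,\delta^j\kappa^{-\Delta/28}. \tag{10}
$$

**Step 3: counting.** Fix $\Delta$. By (8) and Lemma 6.1, there are at most $(2j+1)^{O(\Delta+1)}$ possible triples $(\mathcal G,o,o')$.

The walk has a choice only at the start of each half and at nodes of degree at least three. Each visit to such a node corresponds to a link in an irregular face or an $N$-link outside the closed groups. There are at most $6\beta+4+h$ such visits. Hence each triple supports at most $(2j+1)^{O(\Delta+1)}$ relevant walks.

Given the pattern, the grouping is determined by the $h$ links outside closed groups and their partition, since every other group is a bucket. This gives another factor $(2j+1)^{O(\Delta+1)}$.

By (8) and (10), there is thus an absolute constant $C_2$ such that

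$$
\mathbb E[z^\top Y_j^\top QY_jz]\lesssim\delta^j\sum_{\Delta=0}^{3j}(2j+1)^{C_2(\Delta+1)}\kappa^{-\Delta/28}
\lesssim(2j+1)^{C_2}\delta^j.
$$

For the last inequality, recall that $j\le1+\log\kappa$. When $\kappa$ exceeds an absolute constant, the ratio of the series is at most $1/2$. For smaller $\kappa$, the number of terms and their sizes are bounded.

Finally, $\delta^j\le\delta\theta^{2j-2}$ and $(2j+1)^{C_2}\theta^j$ is bounded. This completes the proof of Proposition 5.1. ∎

## 7 Specialized convergence theory for ridge regression

Let $A=B+\lambda I$, and let $d_\lambda:=\operatorname{tr}(BA^{-1})$ be the effective dimension. Once $\tau$ exceeds a constant multiple of $d_\lambda$, the rate no longer depends on the condition number.

**Corollary 7.1.** Let $k=\max\{1,\lceil2d_\lambda\rceil\}$ and $2Ck\le\tau\le m$. Every double sketch satisfies

$$
\frac{\tau}{6Cm}\le\rho(A,S)\le\frac{2\tau}{m}.
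$$

*Proof.* At most $2d_\lambda$ eigenvalues of $B$ exceed $\lambda$, so $T_k\le2\lambda m$. The lower bound follows from (5) and $\lambda_m\ge\lambda$. The upper bound follows from $\operatorname{tr}\Pi_S\le2\tau$. ∎

A step with two Count sketches costs $O(\operatorname{nnz}(A)+\tau^3)$. Take the sketch size $\tau\approx m^{2/3}$ suggested in [GIG22], and suppose $d_\lambda$ is at most a small constant times $m^{2/3}$. The method then reduces the expected squared error by a factor $\epsilon$ in $O(m^{1/3}\log(1/\epsilon))$ steps. Each step costs as much as a constant number of dense matrix-vector products.

### 7.1 Comparing one sketch with two

We now adapt the collision and coupon collector examples of [NN13a, Tro11] so that redrawing the sketch does not help.

Let $k$ and $m$ be powers of two with $4\le k\le\tau\le m/2$. Let $P_J$ project onto the coordinates $J=\{1,\dots,k\}$. Let $v$ be the unit vector supported on $J$ and proportional there to $(2,1,\dots,1)$. The ridge matrix

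$$
A_L:=I+L(P_J-vv^\top)
$$

has $k-1$ eigenvalues equal to $1+L$, and all the others equal to $1$.

**Proposition 7.2.** For a single sketch with $\tau$ columns,

$$
\limsup_{L\to\infty}\rho(A_L,S)\le
\begin{cases}
2\exp\big(-k^2/(16\tau)\big)&\text{for the Count sketch},\\[2pt]
\exp\big(-k\,e^{-4\tau/k}\big)&\text{for the Hadamard sketch of [GIG22]}.
\end{cases}
$$

In contrast, if $\tau\ge2Ck$, every double sketch has $\rho(A_L,S)\ge\tau/(4Cm)$ for all $L\ge0$.

*Proof.* The last claim follows from (5), since $T_k\le m$ and $\lambda_m=1$.

Let $S_J$ consist of the rows of $S$ indexed by $J$. If $v_J\notin\operatorname{Range}(S_J)$, there is $c(S)>0$ such that

$$
y^\top(P_J-vv^\top)y\ge c(S)(v^\top y)^2\qquad\text{for all }y\in\operatorname{Range}(S).
$$

Since $A_L^{1/2}v=v$, formula (2) then gives $\|\Pi_Sv\|^2\le1/(Lc(S))$. By dominated convergence,

$$
\limsup_{L\to\infty}\rho(A_L,S)\le\mathbb P\big(v_J\in\operatorname{Range}(S_J)\big). \tag{11}
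$$

For the Count sketch, this event requires rows of $J$ that use the same column to have the same sign. Its probability is at most $\mathbb E\,2^{-\xi}$, where $\xi$ counts the rows that land in an already occupied column.

If the first $k/2$ rows occupy fewer than $k/4$ columns, then $\xi\ge k/4$. Otherwise, each later row lands in an occupied column with conditional probability at least $k/(4\tau)$. Hence

$$
\mathbb E\,2^{-\xi}\le2^{-k/4}+\Big(1-\frac{k}{8\tau}\Big)^{k/2}\le2e^{-k^2/(16\tau)}.
$$

For the Hadamard sketch, restrict the columns of the Hadamard matrix $H_m$ to $J$. This produces each of the $k$ orthogonal columns of $H_k$ exactly $m/k$ times. Every signed sum of $2,1,\dots,1$ is odd, so $(Dv)_J$ has a nonzero coefficient on each of these columns. The event in (11) therefore requires all $k$ classes of columns to be sampled.

A given class is missed with probability at least $(1-2/k)^\tau\ge e^{-4\tau/k}$. Multivariate hypergeometric counts are negatively associated [JP83], so the probability that all of them are positive is at most the product of the individual probabilities. This product is at most $\exp(-ke^{-4\tau/k})$. ∎

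For $\tau\approx m^{2/3}$ and $k$ a small constant times $\tau$, both single sketches can therefore have rate $\exp(-\Omega(m^{2/3}))$. Two copies have rate of order $m^{-1/3}$ on the same matrices.

The example also shows why our families exclude zero rows. Two Subsample or SubCount sketches, each retaining $s\le m/2$ rows, cover $J$ with probability at most $(2s/m)^k$. By (11), this bounds their limiting rate as well.

## A Auxiliary lemmas

The first lemma is a version of the graph bounds in [MS12, NN13b] for a general measure.

**Lemma A.1.** Let $\Gamma$ be a connected multigraph, possibly with loops, with at least one edge and all degrees even. Let $\mu$ be a finite measure. For each edge $e$, let $\varphi_e$ be a measurable map into a Euclidean space such that

$$
\|\varphi_e(x)\|\le1,\qquad\int\varphi_e\varphi_e^\top\,d\mu\preceq I.
$$

For each vertex $v$, let $d_v$ be a measurable function with $|d_v|\le1$. Then, for any edge $e_0$,

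$$
\Big|\int\prod_{e=\{v,w\}}\langle\varphi_e(x_v),\varphi_e(x_w)\rangle\prod_vd_v(x_v)\,d\mu(x_v)\Big|\le\int\|\varphi_{e_0}\|^2\,d\mu.
$$

*Proof.* Follow an Euler circuit that starts and ends in the middle of $e_0$. We associate an operator with each arrival at a vertex and each departure from it. These operators act on square integrable functions of the active variables, where $x_v$ is active from the first arrival at $v$ until the last departure.

Arrival at $v$ along $e$ sends a vector-valued function $\psi$ to $\langle\varphi_e(x_v),\psi\rangle$. On the first visit this introduces the variable $x_v$, and it is a contraction because $\int\varphi_e\varphi_e^\top d\mu\preceq I$. On later visits it is a contraction because $\|\varphi_e\|\le1$. After the first arrival we also multiply by $d_v(x_v)$.

Departure from $v$ along $e$ multiplies a scalar function by $\varphi_e(x_v)$ and, on the last visit, integrates out $x_v$. These maps are adjoints of the two kinds of arrival map, so they are also contractions.

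The integral in the statement is the trace of the composition of all these operators. The first operator is $\mathcal B:y\mapsto\langle\varphi_{e_0}(\cdot),y\rangle$ and the last is $\mathcal B^*$. The trace therefore equals $\operatorname{tr}(\mathcal B^*\mathcal T\mathcal B)$ for a contraction $\mathcal T$. Its absolute value is at most $\|\mathcal B\|_{\mathrm{HS}}^2=\int\|\varphi_{e_0}\|^2d\mu$. ∎

**Lemma A.2.** If $A\succ0$ and $G$ is an $m\times\ell$ standard Gaussian matrix, then

$$
\mathbb E\,\Pi_G\preceq A\Big(A+\frac{T_{\ell+2}}{3\ell}I\Big)^{-1}.
$$

*Proof.* The claim is trivial for $m\le\ell+2$. Otherwise, rotation invariance allows us to take $A$ diagonal, and sign symmetry makes $\mathbb E\,\Pi_G$ diagonal as well. Write $g_a^\top$ for the rows of $G$. Fix $i$ and put $M=\sum_{a\ne i}\lambda_ag_ag_a^\top$. The Sherman–Morrison formula gives

$$
(\Pi_G)_{ii}=\frac{\lambda_iq}{1+\lambda_iq},\qquad q=g_i^\top M^{-1}g_i,\qquad\mathbb E\,q=\ell\,\mathbb E(M^{-1})_{11}.
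$$

Delete row $i$ of $A^{1/2}G$. Then $1/(M^{-1})_{11}$ is the squared distance from the first column to the span of the other $\ell-1$ columns. Conditionally on those columns, it is a Gaussian quadratic form whose $r$-th eigenvalue is at least $\lambda_{r+\ell}$, by interlacing.

Grouping its terms in threes bounds this form from below by $\sum_{r\ge1}\lambda_{\ell+3r}\chi_r$, where the $\chi_r$ are chi-squared variables with three degrees of freedom. Since $\mathbb E\,\chi_r^{-1}=1$, convexity of $x\mapsto1/x$ gives

$$
\mathbb E(M^{-1})_{11}\le\Big(\sum_{r\ge1}\lambda_{\ell+3r}\Big)^{-1}\le\frac3{T_{\ell+2}}.
$$

The lemma follows from the concavity of $q\mapsto\lambda_iq/(1+\lambda_iq)$. ∎
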